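# Stability estimation and the planning horizon in empirical average Markov control processes

Claude

*Autonomous unpublished manuscript*

We consider a Markov control process with $N$ state–action pairs and a bounded cost, satisfying Dobrushin's ergodicity condition. It is controlled by a policy that is discount optimal, with horizon $T$, for the empirical distribution of $n$ disturbances. Without any ergodicity assumption on the empirical process, the expected average-cost stability index is bounded by $T^{-1}+n^{-1/2}+Tn^{-3/2}$ times powers of $\log(2Nn)$ and of the ergodicity constant. Among processes with $\log N=O(\log^3 n)$, this bound (truncated at one) is attained in the worst case up to logarithms. The critical horizon for this class is therefore $n^{3/2}$.

*Keywords:* Markov control processes, average criterion, stability index, empirical distribution, planning horizon

*Classification:* 90C40, 93E20

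## 1. SETTING OF THE PROBLEM

Consider two control processes on a state space $X$:

$$x_t=F(x_{t-1},a_t,\xi_t),\qquad t=1,2,\dots, \tag{1.1}$$

$$\widetilde x_t=F(\widetilde x_{t-1},\widetilde a_t,\widetilde\xi_t),\qquad t=1,2,\dots. \tag{1.2}$$

The disturbances $\xi_t$ are i.i.d. elements of a Borel space $S$ with an unknown distribution $\mu$. The controller has a sample $D=(\zeta_1,\dots,\zeta_n)$ from $\mu$, independent of $\{\xi_t\}$. Given the sample, the $\widetilde\xi_t$ are i.i.d. with the *empirical distribution* $\widehat\mu_n=\frac1n\sum_i\delta_{\zeta_i}$.

Write $A(x)$ for the actions available at $x$, and put $\mathbb K=\{(x,a):a\in A(x)\}$. The one-step cost is $c:\mathbb K\to[0,1]$. A policy $\pi$ for (1.1) is judged by its average cost

$$J(x,\pi)=\limsup_{m\to\infty}\frac1m\sum_{t=1}^m E_x^\pi c(x_{t-1},a_t).$$

We use the span seminorm $\|u\|_{sp}=\sup u-\inf u$. The following facts are classical (see [9]).

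**Proposition 1.** Let Assumptions 2.1 and 2.2 below hold. Each stationary policy $f$ gives (1.1) a unique invariant probability $q_f$, and $J(x,f)=J(f):=\int c(y,f(y))\,q_f(dy)$. Some stationary policy attains $J_*:=\inf_\pi J(x,\pi)$. The average cost optimality equation, and the Poisson equation of each $f$, have solutions of span at most $(1-\lambda)^{-1}$.

Fix a discount factor $\alpha\in(0,1)$, and call $T=(1-\alpha)^{-1}$ the *planning horizon*. Let $\widetilde f_T$ be a stationary policy attaining the minimum in the discounted optimality equation of (1.2):

$$\widetilde V(x)=\min_{a\in A(x)}\Big\{c(x,a)+\frac\alpha n\sum_{i=1}^n\widetilde V[F(x,a,\zeta_i)]\Big\}. \tag{1.3}$$

Our results hold for every choice of the minimizers. As in [8, 14], the loss from applying this policy to (1.1) is measured by the *stability index*

$$\Delta_n(T):=J(\widetilde f_T)-J_*\ \ge 0. \tag{1.4}$$

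For average optimal policies of an approximating process, the index was estimated by the Kantorovich distance in [8]. Martínez Sánchez and Zaitseva [14] estimated it by the Prokhorov distance. For empirical distributions on $\mathbb R^m$ they deduced, under a moment condition, the rate $n^{-1/\gamma}$ with $\gamma>\max(2,m)$.

The theorem of [14] requires Dobrushin's condition for *both* processes. An empirical process is atomic and often violates this condition for every $n$ (see Example 2). This raises the following question: *if only the original process is known to be ergodic, how far ahead can one safely plan in the empirical one?*

Later work does not settle it. The consistency theorems of [12] assume uniform ergodicity of the approximating processes. The average-cost estimates of [16] rest on Wasserstein regularity together with minorization or with Lipschitz bounds uniform in the discount. The limit theorems of [6] keep the discount fixed. That a short horizon protects against model error was shown in [11].

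When each pair $(x,a)$ is sampled *independently*, Zurek and Chen [17] obtain the rate $n^{-1/2}$, up to logarithms, with a horizon of order $n$ and a slightly perturbed cost. Their argument, like that of [1], uses the independence of the samples at different states. In (1.3) one sample serves all states. The usual contraction estimate then gives a bound of order $T^{-1}+Tn^{-1/2}$, which is at best $n^{-1/4}$ and says nothing for $T\ge\sqrt n$.

The aim of this note is to find the true worst-case order, up to logarithms, for finite processes of at most quasi-polynomial size. The upper bound extends to quantized Lipschitz processes.

## 2. ASSUMPTIONS AND THE RESULTS

For $k=(x,a)\in\mathbb K$ let $p(\cdot|k)$ be the distribution of $F(k,\xi_1)$. For two probabilities put $\operatorname{var}(p,p')=\sup_B|p(B)-p'(B)|$. Thus $|\int u\,dp-\int u\,dp'|\le\|u\|_{sp}\operatorname{var}(p,p')$.

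**Assumption 2.1.** (*Ergodicity of the original process*) For some $\lambda\in[0,1)$,
$$\operatorname{var}\big(p(\cdot|k),p(\cdot|k')\big)\le\lambda,\qquad k,k'\in\mathbb K.$$

**Assumption 2.2.** (*Finiteness*) The set $\mathbb K$ has $N<\infty$ elements.

Nothing is assumed about process (1.2), and no continuity or moment condition is imposed on $F$ or $\mu$. We write
$$H=(1-\lambda)^{-1},\qquad \ell=\log(2Nn).$$

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 2.1 and 2.2, for all $n\ge1$ and $T>1$,

$$E\Delta_n(T)\le\frac HT+C\,\frac{H^5\ell^{3/2}}{\sqrt n}\Big(1+H^3\ell\,\frac Tn\Big). \tag{2.1}$$

**Theorem 2.** There are absolute constants $C_0$ and $n_0$ with the following property. For every $n\ge n_0$ and $T_1\ge n$ there is a process satisfying Assumptions 2.1 and 2.2, with $\lambda=3/4$ and $\log N\le C_0\log^3n$, such that with probability at least $1-1/n$,

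$$\Delta_n(T)\ge\frac18\min\Big\{1,\ \frac{T_1}{6000\,n^{3/2}\log^2n}\Big\}\qquad\text{for all }T\ge T_1. \tag{2.2}$$

Let $\mathcal M_n$ be the class of processes that satisfy both assumptions with $\lambda=3/4$ and $\log N\le C_0\log^3n$. The two theorems, with Example 1 below for the terms $T^{-1}$ and $n^{-1/2}$, give the following.

**Corollary 1.** Put $R_n(T)=\min\{1,\ T^{-1}+n^{-1/2}+Tn^{-3/2}\}$. There are absolute constants $c',C'>0$ such that for all large $n$ and all $T>1$,

$$\frac{c'}{\log^2n}\,R_n(T)\ \le\ \sup_{\mathcal M_n}E\Delta_n(T)\ \le\ C'(\log n)^{15/2}R_n(T).$$

**Remark 1.** Take $T=n^\gamma$ with $\gamma>0$. Up to logarithms, the worst-case index on $\mathcal M_n$ has the following order.

| $\gamma$ | $(0,\frac12]$ | $[\frac12,1]$ | $[1,\frac32]$ | $(\frac32,\infty)$ |
|---|---|---|---|---|
| index | $n^{-\gamma}$ | $n^{-1/2}$ | $n^{\gamma-3/2}$ | $1$ |

The powers of $H$ and of the logarithms have not been optimized.

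**Remark 2.** A finite process has a stationary policy that is discount optimal for all $\alpha$ close to $1$, and such a *Blackwell optimal* policy is average optimal [5]. Take $T_1=6000\,n^{3/2}\log^2n$ in Theorem 2. With probability at least $1-1/n$, every Blackwell optimal policy of the empirical process then has index at least $1/8$. This happens although $n$ far exceeds every fixed power of $\log N$. The process must depend on $n$, since for a fixed finite process the empirical kernels converge in total variation.

Because $N$ enters (2.1) only through its logarithm, continuous spaces can be handled by fine quantization. Let $X$ and $A(x)\equiv A$ be Borel metric spaces, and let $\nu$ be the maximum metric on $\mathbb K$. Suppose that

$$|c(k)-c(k')|+\operatorname{var}\big(p(\cdot|k),p(\cdot|k')\big)\le L_1\nu(k,k'). \tag{2.3}$$

Suppose also that $X$ and $A$ have $1/n$-nets $X_n$ and $A_n$ with $|X_n||A_n|\le C_1n^d$. Let $\varrho:X\to X_n$ be a measurable nearest-point map. Compute $\widetilde f_T$ for the process on $X_n\times A_n$ with dynamics $\varrho\circ F$.

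**Corollary 2.** Under these conditions and Assumption 2.1, the expected index of $\widetilde f_T\circ\varrho$ in process (1.1) is at most $2L_1H/n$ plus the right-hand side of (2.1), with $\ell=\log(2C_1n^{d+1})$. In particular, it is $O(n^{-1/2}\log^{5/2}n)$ for $\sqrt n\le T\le n$, whatever the dimension of the disturbance.

## 3. SOME EXAMPLES

**Example 1.** (Two states) Let $X=A=\{0,1\}$, let $\xi_1$ be uniform on $[0,1]$, and set

$$F(x,0,s)=1_{\{s\le3/4\}},\quad F(x,1,s)=1_{\{s\le1/4\}},\quad c(x,a)=\frac x2+\theta a,\quad \theta=\frac\alpha4(1-n^{-1/2}).$$

Assumption 2.1 holds with $\lambda=1/2$, and $\widetilde V(1)-\widetilde V(0)=1/2$. Hence $\widetilde f_T\equiv0$ whenever $\widehat\mu_n((\frac14,\frac34])<\frac12(1-n^{-1/2})$. By the central limit theorem this event has probability above $0.15$ for large $n$.

The constant policies $0$ and $1$ have average costs $3/8$ and $1/8+\theta$. On this event, therefore,
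$$\Delta_n(T)\ge\tfrac14-\theta\ge\tfrac14\max\{T^{-1},n^{-1/2}\}.$$

**Example 2.** (The random walk on a circle from [14]) Let $X=A=[0,1)$ and $x_t=a_tx_{t-1}+\xi_t\pmod 1$. Suppose that $c$ is Lipschitz and that $\xi_1$ has a positive Lipschitz density on the circle. Then Assumption 2.1 and (2.3) hold.

The empirical kernels at $(x,a)$ and $(x',a')$ are mutually singular unless $ax-a'x'$ equals, modulo one, some difference $\zeta_i-\zeta_j$. Thus process (1.2) violates Dobrushin's condition for every sample. Corollary 2 nevertheless applies, with $d=2$.

## 4. THE PROOF OF THEOREM 1

We show that, at a horizon slightly below $n$, the error in the relative value function has order $n^{-1/2}$ up to logarithms. The main step is to dominate this error by a function that does not depend on a small block of the sample. Mutual information is used for decoupling as in [15], and for loss of memory along a chain as in [4].

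We need three standard inequalities [7, 10]. Here $\mathcal L$ denotes a distribution, $I$ mutual information, and $\operatorname{Ent}$ entropy.

* *Hoeffding.* The mean of $r$ independent variables in $[0,1]$ exceeds its expectation by more than $\varepsilon$ with probability at most $e^{-2r\varepsilon^2}$. The same holds for sampling without replacement from a finite list.
* *Pinsker.* $E\operatorname{var}(\mathcal L(Y|Y'),\mathcal L(Y))\le\sqrt{I(Y;Y')/2}$, and likewise conditionally on a third variable.
* If $Y_1,\dots,Y_r$ are independent, then $\sum_jI(Y_j;Y')\le I(Y_1,\dots,Y_r;Y')$.

Identifying $s$ with the map $F(\cdot,s)$, we may take $S$ finite. Write
$$Pu(k)=Eu[F(k,\xi_1)],\qquad P_Du(k)=\frac1n\sum_iu[F(k,\zeta_i)].$$
Ties in the auxiliary constructions are broken by a fixed order, so these constructions depend on a sample only through its empirical distribution. Set

$$\varepsilon=\frac1{10H},\qquad r=\lceil\ell/\varepsilon^2\rceil,\qquad T_0=\frac{\varepsilon n}r,\qquad\beta=1-\frac1{T_0},\qquad Q=H\sqrt{\ell/n}.$$

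We may assume that $n\ge r^2/\varepsilon^3$. Otherwise the right-hand side of (2.1) exceeds $1$ for a suitable $C$. Then $1<T_0\le n$ and $r/T_0\le\varepsilon^2$.

### Reduction to the horizon $T_0$

Let $V$ be the $\alpha$-discounted value function of (1.1). Its optimality equation gives $\|V\|_{sp}\le1+\lambda\|V\|_{sp}$, so $\|V\|_{sp}\le H$. For $k=(x,a)$ put

$$g(k)=c(k)+\alpha PV(k)-V(x),\qquad e_D=\alpha(P_D-P)V.$$

Then $g\ge0$ and $\min_ag(x,a)=0$. Also $e_D=\frac1n\sum_iz(\cdot,\zeta_i)$, where each $z(k,\zeta_i)$ is centered and has range of length at most $H$. Hence $\|e_D\|_\infty\le H$, and the sub-Gaussian maximal inequality gives $E\|e_D\|_\infty\le Q$.

Define
$$\mathcal T_\gamma u(x)=\min_a\{g+e_D+\gamma P_Du\}(x,a).$$
By (1.3), $u=\widetilde V-V$ is the fixed point of $\mathcal T_\alpha$, and $\widetilde f_T$ attains the minimum. Comparison with an action for which $g=0$ gives
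$$g(x,\widetilde f_T(x))\le2\|e_D\|_\infty+\|u\|_{sp}.$$
For every stationary $f$, Proposition 1 gives $J(f)=\int[g(x,f(x))+(1-\alpha)V(x)]\,q_f(dx)$. Therefore

$$\Delta_n(T)\le H/T+2\|e_D\|_\infty+\|u\|_{sp}. \tag{4.1}$$

Let $w_D$ be the fixed point of $\mathcal T_\beta$, and let $f_D$ attain the corresponding minimum. Put
$$d_D=w_D-\min w_D,\qquad W_D=\max d_D,\qquad W=EW_D.$$
The function $\mathcal T_\beta d_D-d_D$ is constant, and $\|\mathcal T_\alpha d_D-\mathcal T_\beta d_D\|_{sp}\le|\alpha-\beta|W_D$. Since $\mathcal T_\alpha$ contracts the span by the factor $\alpha$, we get $\|u-d_D\|_{sp}\le T|\alpha-\beta|W_D$. Thus

$$\|u\|_{sp}\le(2+T/T_0)W_D. \tag{4.2}$$

As $r\le2\ell/\varepsilon^2$, inequality (2.1) will follow from (4.1), (4.2) and

$$W\le4rQ/\varepsilon^2. \tag{4.3}$$

We have $\|w_D\|_\infty\le T_0\|e_D\|_\infty$. In particular $W_D\le2Hn$, and the equation for $w_D$ yields

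$$d_D(x)\le(g+P_Dd_D)(x,a)+2\|e_D\|_\infty\qquad\text{for all }(x,a)\in\mathbb K, \tag{4.4}$$

$$(g+P_Dd_D)(x,f_D(x))\le d_D(x)+2\|e_D\|_\infty+W_D/T_0. \tag{4.5}$$

### A second sample and two paths

Let $\mathcal B=\{n-r+1,\dots,n\}$ and $D_0=(\zeta_i)_{i\notin\mathcal B}$. Form $D'=(\zeta_i')$ by keeping $D_0$ and replacing the observations in $\mathcal B$ with independent copies. Let $K$ be the transition matrix of the empirical process of $D'$ under $f'=f_{D'}$, and put $g'(x)=g(x,f'(x))$.

Given $(D,D')$, run a $K$-chain $x_0,\dots,x_r$ from a state with $d_{D'}(x_0)=0$. Let $\tau$ be independent and uniform on $\{0,\dots,r-1\}$. Put
$$k_\tau=(x_\tau,f'(x_\tau)),\qquad\omega=(\tau,k_\tau),\qquad y=F(k_\tau,\zeta_n').$$
Starting from $y_{\tau+1}=y$, run a second $K$-chain $y_{\tau+1},\dots,y_r$ with new randomness. The block $(\zeta_j)_{j\in\mathcal B}$ of $D$ is independent of $D'$, of $\tau$ and of both chains.

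Given $\tau$, $x_0,\dots,x_\tau$ and the empirical distribution of $D'$, the law of $\zeta'_n$ is that empirical distribution. Consequently the two paths after time $\tau$ have the same law, jointly with that distribution. Summing (4.5) for $D'$ along the first chain, we obtain

$$Ed_{D'}(x_r)\le\Gamma,\qquad E\sum_{t=\tau+1}^{r-1}g'(y_t)\le\Gamma,\qquad\Gamma:=2rQ+\varepsilon^2W. \tag{4.6}$$

We next show that $x_r$ is also a good state for $D$:

$$Ed_D(x_r)\le\Gamma+\varepsilon(Q+W). \tag{4.7}$$

Use the action $f'(x)$ in the equation for $w_D$, and note that $|(P_D-P_{D'})w_D|\le rW_D/n$. This gives

$$(w_D-w_{D'})(x)\le(e_D-e_{D'})(x,f'(x))+\frac rnW_D+\beta K(w_D-w_{D'})(x).$$

Iteration yields

$$E(w_D-w_{D'})(x_r)\le T_0\,E\Big[\int(e_D-e_{D'})\,d\nu'+\frac rnW_D\Big].$$

Here $\nu'$ is the image of $(1-\beta)\sum_t\beta^tK^{r+t}(x_0,\cdot)$ under $x\mapsto(x,f'(x))$. It is a probability on $\mathbb K$ and a symmetric function of $D'$.

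For $j\in\mathcal B$, independence gives $E\int z(\cdot,\zeta_j)\,d\nu'=0$. Symmetry gives $E\int z(\cdot,\zeta_j')\,d\nu'=E\int e_{D'}\,d\nu'\ge-Q$. The last display is therefore at most $(rT_0/n)(Q+W)=\varepsilon(Q+W)$. Since $E\min w_D=E\min w_{D'}$, (4.7) follows from (4.6).

### Two information estimates

First condition on $D'$. By the Markov property,

$$\sum_{t<r}I(x_{t+1};x_r|x_t)=\sum_{t<r}\big[\operatorname{Ent}(x_r|x_t)-\operatorname{Ent}(x_r|x_{t+1})\big]\le\ell.$$

Define

$$\varphi(D',s)=E\Big[\operatorname{var}\big(K^{r-\tau-1}(F(k_\tau,s),\cdot),\,K^{r-\tau}(x_\tau,\cdot)\big)\,\Big|\,D'\Big].$$

This function is symmetric in $D'$. By Pinsker's inequality, $\frac1n\sum_i\varphi(D',\zeta'_i)\le\sqrt{\ell/(2r)}\le\varepsilon$. Put

$$\phi=E[\varphi(D',\zeta_n')|D_0]=E\Big[\frac1r\sum_{j\in\mathcal B}\varphi(D',\zeta_j')\,\Big|\,D_0\Big].$$

Given the empirical distribution of $D'$, the block is a sample without replacement. The inequalities of Hoeffding and Jensen give

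$$E(\phi-2\varepsilon)_+\le e^{-2\ell}. \tag{4.8}$$

Now condition on $D_0$ instead. The variables $\zeta_j'$, $j\in\mathcal B$, are independent, and they remain exchangeable given $(\omega,x_r)$. Since $\tau$ is independent of them,

$$r\,I(\zeta_n';\omega,x_r)\le I\big((\zeta_j')_{j\in\mathcal B};\omega,x_r\big)\le\operatorname{Ent}(k_\tau,x_r|\tau)\le2\ell.$$

The chain rule and Pinsker's inequality yield

$$E\big[\operatorname{var}(\mathcal L(\zeta_n'|D_0,\omega),\mu)\,\big|\,D_0\big]\le\varepsilon, \tag{4.9}$$

$$E\big[\operatorname{var}(\mathcal L(x_r|D_0,\omega,\zeta_n'),\mathcal L(x_r|D_0,\omega))\,\big|\,D_0\big]\le\varepsilon. \tag{4.10}$$

### A majorant independent of the block

Introduce

$$\Theta=\operatorname{var}\big(\mathcal L(y_r|D_0,\omega,y),\,\mathcal L(x_r|D_0,\omega)\big),\qquad G=E\Big[\sum_{t=\tau+1}^{r-1}g'(y_t)\,\Big|\,D_0,\omega,y\Big],$$

and $\overline G=E[G|D_0]$. In $\Theta$, insert the intermediate law $\mathcal L(x_r|D_0,\omega,y)$. By convexity of $\operatorname{var}$, the two resulting distances have conditional means at most $\phi$ and, by (4.10), at most $\varepsilon$. Hence $E[\Theta|D_0]\le\phi+\varepsilon$.

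We define a function $b(\omega,x)\in[0,1]$ that depends on the samples only through $D_0$. If $x$ has positive probability under $\mathcal L(y|D_0,\omega)$, let $b(\omega,x)$ be the value at $y=x$ of
$$\min\{1,\ \Theta+1_{\{G>\overline G/\varepsilon\}}\}.$$
Otherwise let $b(\omega,x)=1$. Markov's inequality gives $E[b(\omega,y)|D_0]\le\phi+2\varepsilon$.

Put $\overline b(x)=E[b(\omega,x)|D_0]$. Use Assumption 2.1 to pass from $k$ to $k_\tau$, and then (4.9) to pass from $\mu$ to the conditional law of $\zeta_n'$. This gives

$$P\overline b(k)\le\lambda+\varepsilon+E[b(\omega,y)|D_0]\le\lambda+3\varepsilon+\phi,\qquad k\in\mathbb K. \tag{4.11}$$

By (4.4), $d_D\le g'+Kd_D+\eta_D$, where $\eta_D=2\|e_D\|_\infty+rW_D/n$. Apply this along the second chain and take expectations given $(D,\omega,y)$. By independence of the block of $D$, replacing $D_0$ with $D$ does not alter the conditional laws that define $G$ and $\Theta$. Thus

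$$d_D(y)\le G+W_D\Theta+E[d_D(x_r)|D,\omega]+r\eta_D.$$

It follows that, for *every* $x\in X$,

$$d_D(x)\le W_Db(\omega,x)+\overline G/\varepsilon+E[d_D(x_r)|D,\omega]+r\eta_D,$$

the case $b(\omega,x)=1$ being trivial. Averaging over $\omega$, we arrive at

$$d_D(x)\le W_D\overline b(x)+R_D,\qquad R_D:=\overline G/\varepsilon+E[d_D(x_r)|D]+r\eta_D. \tag{4.12}$$

By (4.6), (4.7) and $r^2/n\le\varepsilon^3$,

$$ER_D\le\Gamma/\varepsilon+\Gamma+\varepsilon(Q+W)+2rQ+\varepsilon^3W\le3rQ/\varepsilon+3\varepsilon W. \tag{4.13}$$

### Conclusion

Let $\widehat k$ maximize $P_Dd_D$. Using an action with $g=0$ in (4.4), we get $W_D\le P_Dd_D(\widehat k)+2\|e_D\|_\infty$. Both $\widehat k$ and $d_D$ are symmetric functions of $D$. Hence, by (4.12),

$$EP_Dd_D(\widehat k)=E\,\frac1r\sum_{j\in\mathcal B}d_D[F(\widehat k,\zeta_j)]\le E[W_DY]+ER_D,$$

where $Y=\max_k\frac1r\sum_{j\in\mathcal B}\overline b[F(k,\zeta_j)]$.

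The function $\overline b$ is independent of the block. Hoeffding's inequality, (4.11) and (4.8) therefore give
$$E(Y-\lambda-6\varepsilon)_+\le(N+1)e^{-2\ell}\le1/(2n^2).$$
Since $W_D\le2Hn$, we obtain $E[W_DY]\le(\lambda+6\varepsilon)W+Q$. Together with (4.13), this yields

$$W\le(\lambda+9\varepsilon)W+3rQ/\varepsilon+3Q.$$

As $1-\lambda=10\varepsilon$, this proves (4.3) and the theorem. $\square$

*Proof of Corollary 2.* The quantized process inherits Assumption 2.1, so Theorem 1 applies to it. Let $h$ be a function on $X_n$ of span at most $H$. By (2.3), the value of $c+P(h\circ\varrho)$ changes by at most $L_1H/n$ when its argument is moved to a nearest point of $X_n\times A_n$.

Apply this to a solution of the quantized Poisson equation of $\widetilde f_T$, and sum along a trajectory. This shows that the average cost of $\widetilde f_T\circ\varrho$ exceeds the quantized cost of $\widetilde f_T$ by at most $L_1H/n$. Apply it next to a solution of the quantized optimality equation. This shows that every policy costs at least the quantized optimum minus $L_1H/n$. The two estimates give the assertion. $\square$

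## 5. THE PROOF OF THEOREM 2

The state will contain two claims about the sample, masked by the latest disturbances. In the original process the mask is fresh, and the claims are uniformly distributed. In the empirical process the mask can be recovered from the sample. A false claim then persists for about $n^2$ steps and costs about $n^{-3/2}$ per step, up to logarithms. With a long horizon it is worth paying to remove it, and in the original process this price is paid at almost every step.

Two devices come from complexity theory. Claims about a low-degree polynomial are merged by restricting it to a curve [2, 13], and a quadratic scoring rule rewards the exact value of a sum [3].

The notation of this section is independent of Section 4, and $n$ is large.

### The disturbance and the test

Let $\mathbb F$ be the field with $q=2^l$ elements, $l=\lceil4\log_2n\rceil$. Identify it additively with $\mathbb F_2^l$, and let $\overline\sigma\in\{0,1\}^l\subset\mathbb F^l$ be the digit vector of $\sigma\in\mathbb F$. Put

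$$L=l+3,\qquad M=3L+2,\qquad m=l(M^2+2),\qquad R=\lceil\sqrt n\log^2n\rceil,$$

and fix distinct $t_1,\dots,t_M\in\mathbb F$.

A disturbance $s=(\sigma,\eta,\chi,\iota,\epsilon,U)$ has independent uniform components:

* a *label* $\sigma\in\mathbb F$ and a *key* $\eta=(\eta^1,\eta^2)\in\mathbb F^L\times\mathbb F^L$;
* a vector $\chi\in\mathbb F_2^m$ and bits $\iota,\epsilon$;
* an integer $U\in[-2R,2R]$.

The components of $\zeta_i$ carry the index $i$.

Let $\eta[\cdot]$ be the polynomial of degree below $2L$ whose values at $t_1,\dots,t_{2L}$ are the coordinates of $\eta$. Define polynomials of degree at most $M$ on $\mathbb F^{l+1}$ by

$$\phi_s(v)=\eta[v_{l+1}]\prod_{j=1}^l(1+\overline\sigma_j+v_j),\qquad\Phi=\sum_{i=1}^n\phi_{\zeta_i}.$$

Write $(\eta^1(\sigma),\eta^2(\sigma))=(\Phi(\overline\sigma,t_j))_{j\le2L}$. When the sample labels are distinct, this is the key of $\zeta_i$ for $\sigma=\sigma_i$.

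Let $Z=\mathbb F\times\mathbb F^L\times\mathbb F^L$, and read elements of $\mathbb F^L$ as triples in $\mathbb F\times\mathbb F^{l+1}\times\mathbb F$. The following *test* of $z=(\sigma,u_1,u_2)\in Z$ asks for $M$ values of $\Phi$.

1. Ask for the $2L$ values forming $\eta^1(\sigma)$ and $\eta^2(\sigma)$. Put $(\sigma^-,v^1,y^1)=u_1+\eta^1(\sigma)$.
2. Ask for the $L$ values forming $\eta^1(\sigma^-)$. Put $(\cdot,v^2,y^2)=u_2+\eta^2(\sigma)+\eta^1(\sigma^-)$.
3. Ask for the values at $v^1$ and $v^2$. Accept if the answers are $y^1$ and $y^2$.

When the answers come from $\Phi$, we call $\Phi(v^1)=y^1$ and $\Phi(v^2)=y^2$ the first and second *claims* of $z$. We call $z$ *correct* if both hold. Varying the last coordinates of $u_1$ and $u_2$ shows that correct points exist and that the first claim holds on exactly a fraction $1/q$ of $Z$.

A *report* is a tuple $\rho=(\gamma,\psi,\sigma^*,\epsilon^*)$. Here $\gamma:\mathbb F\to\mathbb F^{l+1}$ is a polynomial curve of degree below $M$, $\psi$ is a univariate polynomial of degree at most $M^2$, $\sigma^*\in\mathbb F$ and $\epsilon^*\in\mathbb F_2$.

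The report *fits* $z$ if the test, when given the answers $\psi(t_1),\dots,\psi(t_M)$, asks at the points $\gamma(t_1),\dots,\gamma(t_M)$ and accepts. This notion does not involve the sample. By interpolation, every $z$ has a fitting report.

Regard $Y(\gamma,s)=(\phi_s\circ\gamma,\sigma)$ and $Y^*=(\psi,\sigma^*)$ as elements of $\mathbb F_2^m$, by listing coefficients. The report is *truthful* if

$$Y^*=\sum_iY(\gamma,\zeta_i),\qquad\epsilon^*=\sum_i\epsilon_i.$$

In that case $\psi=\Phi\circ\gamma$. A correct point has a truthful fitting report, obtained by drawing $\gamma$ through the points of the true test. At an incorrect point, every fitting report has $\psi\ne\Phi\circ\gamma$, since otherwise the true test would accept.

### The process

A state consists of a point $z\in Z$, a *list* of at most five pairs $(\rho,\chi)$, and an integer $\omega\in[-3R,3R]$. An action consists of a point $z^\circ=(\sigma^\circ,u_1^\circ,u_2^\circ)\in Z$, a report $\rho$ that fits $z^\circ$, and an integer *stake* $b$.

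If the list has fewer than five entries, then $b=0$. Otherwise let $(\gamma_0,Y_0^*,\epsilon_0^*)$ be its oldest report, and let $\chi_0$ be the sum of its five vectors. We then require

$$|b|\le R,\qquad b\equiv n+2(\epsilon_0^*+\chi_0\cdot Y_0^*)\pmod4. \tag{5.1}$$

Under a disturbance $s$, the next state is given by

$$z'=\big(\sigma,\ (\sigma^\circ,\gamma(\sigma),\psi(\sigma))+\eta^1,\ u_1^\circ+\eta^2\big),\qquad\omega'=U-b\,(-1)^{\epsilon+\chi_0\cdot Y(\gamma_0,s)}, \tag{5.2}$$

with $\omega'=U$ when the list is not full. If $\iota=0$, the list is emptied. If $\iota=1$, the pair $(\rho,\chi)$ is appended, and the oldest pair is dropped if necessary.

The cost is

$$c=\kappa\,1_{\{z^\circ\ne z\}}+\frac1{12R}\Big(3R+\omega+\frac{b^2}{2n}\Big),\qquad\kappa=\frac14\min\{1,\delta T_1\},\qquad\delta=\frac1{3000\,nR}.$$

Then $0\le c\le1$ and $\log N=O(l^3)$.

In the original process $z'$ is uniform on $Z$, whatever the state and action. Every state with an empty list and $|\omega'|\le R$ has transition probability at least $[2|Z|(4R+1)]^{-1}$. These lower bounds sum to more than $1/4$, so Assumption 2.1 holds with $\lambda=3/4$.

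Also $E\omega'=0$, because $\epsilon$ is a fair bit. A policy with $z^\circ=z$ and $|b|\le2$ is always available. Hence

$$J_*\le\frac14+\frac1{6nR}. \tag{5.3}$$

### Typical samples

Put $b^*(\gamma,\chi)=\sum_i(-1)^{\epsilon_i+\chi\cdot Y(\gamma,\zeta_i)}$ and $\vartheta=\frac1n\sum_i\iota_i$. With probability at least $1-1/n$, the labels are distinct, $\vartheta\ge1/3$, and

$$|b^*(\gamma,\chi)|\le R\quad\text{for all }\gamma,\chi,\qquad\Big|\sum_i\iota_i(-1)^{\chi_i\cdot Y}\Big|\le R\quad\text{for all }Y\ne0. \tag{5.4}$$

Indeed, a repeated label has probability at most $n^{-2}$, and $P(\vartheta<1/3)\le e^{-n/18}$. There are $2^{O(l^3)}$ conditions in (5.4). By Hoeffding's inequality each fails with probability at most $2\exp(-\frac12\log^4n)$.

Fix such a sample and a horizon $T\ge T_1$. By (5.2), after the disturbance $\zeta_i$:

$$\begin{gathered}\text{the first claim of }z'\text{ is }\ \Phi(\gamma(\sigma_i))=\psi(\sigma_i);\\ \text{the second claim of }z'\text{ is the first claim of }z^\circ.\end{gathered} \tag{5.5}$$

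### The empirical cost of a report

A stake affects only the current term $b^2/(2n)$ and the next value of $\omega$. Thus it can be optimized separately. Its optimal discounted contribution is $G(\rho_0,\chi_0)/(12nR)$, where $\rho_0$ is the oldest report and

$$G(\rho_0,\chi_0)=\min_b\Big(\frac{b^2}2-\alpha bb^*\Big)=-\frac{\alpha^2}2(b^*)^2+\frac12\min_b(b-\alpha b^*)^2.$$

Here $b^*=b^*(\gamma_0,\chi_0)$, and $b$ runs over (5.1).

A report is scored five steps after it is made, provided all five intervening disturbances have $\iota=1$. These disturbances are independent of the past. Introduce the notation

$$\langle h\rangle=n^{-5}\sum_{i_1,\dots,i_5}\iota_{i_1}\cdots\iota_{i_5}\,h(\chi_{i_1}+\dots+\chi_{i_5}).$$

The expected discounted contribution of making the report $\rho$ is then

$$\Lambda(\rho)=\frac{\alpha^5}{12nR}\langle G(\rho,\cdot)\rangle.$$

Apart from terms that do not depend on the controls, the empirical problem therefore reduces to a problem on $Z$ with one-step cost $\kappa1_{\{z^\circ\ne z\}}+\Lambda(\rho)$. Every minimizer in (1.3) chooses a pair $(z^\circ,\rho)$ that is optimal for this reduced problem.

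We have $\langle1\rangle=\vartheta^5$. By (5.4), $|\langle(-1)^{\chi\cdot Y}\rangle|\le(R/n)^5$ for $Y\ne0$. The vectors $Y(\gamma,\zeta_i)$ are distinct because they contain the labels. Expanding the square gives

$$\langle b^*(\gamma,\cdot)^2\rangle=n\vartheta^5+O(R^5/n^3)=n\vartheta^5+o(1). \tag{5.6}$$

All $o(1)$ terms are uniform in the report, the sample and $T\ge T_1$.

Observe that
$$b^*(\gamma,\chi)\equiv n+2\sum_i\big(\epsilon_i+\chi\cdot Y(\gamma,\zeta_i)\big)\pmod4,\qquad(1-\alpha)|b^*|\le R/n=o(1).$$
For a truthful report, $b=b^*$ is allowed for every $\chi$. For an untruthful report, $b^*$ violates the congruence in (5.1) on a set of vectors $\chi$ of $\langle\cdot\rangle$-weight at least $\vartheta^5/2-o(1)$. On this set every allowed stake has $|b-b^*|\ge2$.

By (5.6), the quantity $\langle G(\rho,\cdot)\rangle+\alpha^2n\vartheta^5/2$ is thus $o(1)$ for truthful reports and at least $\vartheta^5-o(1)$ for all others. Since $12\cdot3^5<3000$, we can subtract a constant from $\Lambda$ so that

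$$\Lambda(\rho)\le0\ \text{ if }\rho\text{ is truthful},\qquad\Lambda(\rho)\ge\delta\ \text{ otherwise}. \tag{5.7}$$

### The optimal policy

The value function $v$ of the reduced problem satisfies

$$v(z)=\min\{\Psi(z),\ \kappa+v_0\},\qquad\Psi(z)=\min_{\rho\text{ fits }z}\{\Lambda(\rho)+\alpha\widehat Ev(z')\}.$$

Here $v_0=\min v=\min\Psi$, and $\widehat E$ averages (5.2), with $z^\circ=z$, over the sample. By (5.5), truthful reports keep a correct point correct forever. Hence $v_0\le0$ by (5.7).

Let $Z_1$ be the set of points whose first claim is false, and let $Z_2\supset Z_1$ be the set of incorrect points. Put $d_j=\min_{Z_j}(v-v_0)$, so that $0\le d_2\le d_1\le\kappa$. Put also $\theta=M^2/n$.

At $z\in Z_2$ every fitting report has $\psi\ne\Phi\circ\gamma$. These two polynomials agree at no more than $M^2$ of the $n$ labels. By (5.5), $z'\in Z_1$ with probability at least $1-\theta$. Using (5.7) and $v_0\le0$, we obtain $\Psi(z)-v_0\ge\alpha(1-\theta)d_1$. Therefore
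$$d_2\ge\alpha(1-\theta)d_1.$$

If $z\in Z_1$, then (5.5) also shows that $z'\in Z_2$ surely. Consequently

$$\Psi(z)-v_0\ge\delta+\alpha\big[(1-\theta)d_1+\theta d_2\big]\ge\delta+\alpha^2(1-\theta^2)d_1\ge d_1+\delta-\kappa\Big(\frac2T+\theta^2\Big).$$

We have $2\kappa/T\le\delta/2$, and $\kappa\theta^2\le\delta/4$ for large $n$. Thus $\Psi-v_0>d_1$ throughout $Z_1$. Applying this at a point that attains $d_1$ forces $d_1=\kappa$. Hence $\Psi>\kappa+v_0$ on $Z_1$, and *every* optimal policy pays $\kappa$ whenever $z\in Z_1$.

In the original process $z$ is uniform from the first step onward, so it lies in $Z_1$ with probability $1-1/q$. Therefore $J(\widetilde f_T)\ge\frac14+\kappa(1-1/q)$.

Since $T_1\ge n$, we have $\kappa\ge1/(12000R)$. By (5.3),

$$\Delta_n(T)\ge\kappa\Big(1-\frac1q\Big)-\frac1{6nR}\ge\frac\kappa2.$$

As $R\le2\sqrt n\log^2n$, this proves (2.2). $\square$
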